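\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode}
\usepackage{algorithm}

\newtheorem{ntn}{Notation}[section]
\newtheorem{lemma}[ntn]{Lemma}
\newtheorem{theorem}[ntn]{Theorem}
\newtheorem{corollary}[ntn]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\what}{\hat{w}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\Ot}{\widetilde{O}}

\allowdisplaybreaks

\begin{document}

\title{Improvable Knapsack Problems and $k$-SUM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the improvable knapsack problem, a second budget may be spent on making items lighter. How much time is needed to secure a given fraction of the optimal profit?

For $N$ item versions with integer data, we obtain the fraction $k/(k+1)$ in deterministic time $N^{\lceil k/2\rceil}$, for every fixed $k\ge2$ and up to factors polylogarithmic in $N$ and the largest input number. This covers discrete and continuous improvements with any number of levels. Up to such factors, the discrete cases are equivalent to $k$-SUM, and the continuous cases to $k$-SUM with one halfplane constraint. The results are new even for the two-dimensional knapsack problem. With polynomially bounded data, they give it a near-linear $2/3$-approximation and a truly subquadratic $3/4$-approximation.
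\end{abstract}

\section{Introduction}

We study a knapsack problem in which the weight of an item can be lowered at a price, and the total price is limited by a budget of its own. It was introduced by Goerigk, Sabharwal, Sch\"obel and Sen \cite{GSSS}. There are four variants: an item has one or several levels of improvement, and a level is bought either as a whole or in arbitrary fractions. Our aim is to find out how the time needed for each variant depends on the approximation ratio.

We first recall what is known. Throughout, $n$ is the number of items, $N$ is the number of item versions, and a $\rho$-approximation is a feasible solution with at least $\rho$ times the optimal profit.

In \cite{GSSS}, the continuous single-level case receives a PTAS with running time $n^{2/\eps+O(1)}$, and the continuous multi-level case is left open. For $Q$ discrete levels and improvement budget $C$, the ratio $1-\eps$ is reached in pseudo-polynomial time $O(n^3QC/\eps)$. In linear time, the ratio $1/6$ is reached for one discrete level. The discrete cases are also covered by the PTAS for multiple-choice multi-dimensional knapsacks in \cite{PR}.

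Already the discrete single-level case contains the two-dimensional knapsack problem (2-KP). For this problem, the bound $O(n^{\lceil2/\eps\rceil-2})$ of \cite{CKPP} was recently improved by Bringmann, Kulik and W\k{e}grzycki \cite{BKW}, whose work is the closest to ours. Their exponent is
\[ a(\eps):=\left\lceil \frac{1}{2\eps}-\frac12\right\rceil , \]
except that it is $a(\eps)+1$ if $1/\eps$ is an odd integer. In particular, they reach every fixed ratio below $2/3$ in near-linear time, but need quadratic time for $2/3$ itself.

A reduction of Kulik and Shachnai \cite{KS} shows that a $(1-\eps)$-approximation for (2-KP) solves $k$-SUM for $k=\lceil1/\eps\rceil-1$. A converse is proved in \cite{BKW}, with a loss of a factor $n^{O(1)}$. The meet-in-the-middle exponent $\lceil k/2\rceil$ for $k$-SUM has lately been beaten for all odd $k\ge3$ \cite{AV,CIMY,SE}, but the gains are too small to survive this loss. For even $k$, we are not aware of any polynomial improvement.

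{\bf Contributions and outlook.} Table~\ref{tab:results} collects our results. We reach the exponent $a(\eps)$ for every $\eps$ and all four variants, including the open one. Thus each variant has a near-linear $2/3$-approximation. Moreover, we prove equivalences that lose only polylogarithmic factors. For (2-KP), this removes both the exceptional values of $\eps$ and the factor $n^{O(1)}$ from the results of \cite{BKW}, and it pushes the exponent below $a(\eps)$ for all odd $k\ge3$.

The algorithms of \cite{BKW} also accept real numbers. Ours take integers, and their running times contain a fixed power of $\log U$, where $U$ is the largest input number. The comparison above refers to polynomially bounded $U$.

\begin{table}[htbp]
\centering
\begin{tabular}{l|c|c|c}
problem & earlier exponent & new exponent & equivalent to\\
\hline
continuous, single & $2/\eps+O(1)$ \cite{GSSS} & $a(\eps)$ & $k$-HSUM\\
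continuous, multi & open & $a(\eps)$ & $k$-HSUM\\
\hline
discrete, single or multi & $2/\eps+O(1)$ \cite{PR} & $a(\eps)^*$ & $k$-SUM\\
(2-KP) & $a(\eps)$ or $a(\eps)+1$ \cite{BKW} & $a(\eps)^*$ & $k$-SUM
\end{tabular}
\caption{Exponent of $N$ for the ratio $1-\eps$, where $k=\lceil1/\eps\rceil-1\ge2$. A star means that a randomized algorithm has a strictly smaller exponent if $k$ is odd. The problem $k$-HSUM is defined in Section~\ref{sec:problem}.}\label{tab:results}
\end{table}

The overall plan is due to \cite{BKW}: treat a few items exactly, sacrifice one item to create slack in one constraint, and replace the remaining items by a representative from a dynamic program. We add three things. Our decomposition charges all rounding errors to the profit of the remaining items only. A branching step keeps the two parts apart with polylogarithmically many subproblems. Finally, a fractional improvement is expressed by a halfplane, so that the fractional item need not be guessed.

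Section~\ref{sec:problem} fixes the model. Section~\ref{sec:cont} develops the algorithm and its converse for continuous improvements, and Section~\ref{sec:disc} turns to discrete ones. Section~\ref{sec:unit} gives a near-linear FPTAS for unit improvement costs. Extensions and open questions follow in Section~\ref{sec:conclusion}.

\section{The Improvable Knapsack Problem}
\label{sec:problem}

Item $i\in\{1,\ldots,n\}$ has a profit $p_i$, weights $w_i^0\ge\ldots\ge w_i^{j(i)}$ and costs $0=c_i^0\le\ldots\le c_i^{j(i)}$. The budgets are $B$ for weight and $C$ for cost. All data are integers in $[0,U]$, with $U\ge2$, and $N:=\sum_i(j(i)+1)$. The model of \cite{GSSS} reads
\begin{align*}
\text{(iK)}\qquad \max\ &\sum_{i=1}^n p_ix_i\\
\text{s.t. }&\sum_{i=1}^n w_i^0x_i+\sum_{i=1}^n\sum_{\ell=1}^{j(i)}(w_i^\ell-w_i^{\ell-1})y_i^\ell\le B\\
&\sum_{i=1}^n\sum_{\ell=1}^{j(i)}(c_i^\ell-c_i^{\ell-1})y_i^\ell\le C\\
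&0\le y_i^{j(i)}\le\ldots\le y_i^1\le x_i,\quad x_i\in\{0,1\}\qquad\forall i\in\{1,\ldots,n\}.
\end{align*}
As written, this is the continuous multi-level problem (iK-cm). Binary $y$ gives the discrete problem (iK-dm). Their special cases with $j(i)\le1$ for all $i$ are the single-level problems (iK-cs) and (iK-ds). If all unimproved weights exceed $B$, then (iK-ds) becomes (2-KP).

We work with a geometric generalization, denoted (iK-g).

\begin{ntn}
\begin{itemize}
\item Every item has one or more \emph{pieces}, and there are at most $N$ pieces in total. A piece has a profit and is a segment from $(c^-,w^-)$ to $(c^+,w^+)$ in the cost-weight plane. Either it is a single point, or $c^-<c^+$ and $w^->w^+$. These numbers are integers in $[0,U]$. The instance is \emph{discrete} if all pieces are points.
\item An \emph{element} is a point on a specified piece, and it has the profit of that piece. It is \emph{fractional} if it is not an endpoint.
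\item A \emph{packing} $S$ is a set of elements of distinct items. Its total profit, cost and weight are $p(S)$, $c(S)$ and $w(S)$. It \emph{avoids} a set of items if it uses none of them.
\item A packing is \emph{feasible} if $c(S)\le C$ and $w(S)\le B$. The largest profit of a feasible packing is $\OPT$.
\item A packing is \emph{basic} if all its elements have integer costs and at most one of them is fractional.
\end{itemize}
\end{ntn}

For (iK-dm), the pieces of item $i$ are the points $(c_i^\ell,w_i^\ell)$. For (iK-cm), put $y_i^0=1$ and $y_i^{j(i)+1}=0$. The cost and weight of a packed item are then $\sum_\ell(y_i^\ell-y_i^{\ell+1})(c_i^\ell,w_i^\ell)$, which ranges over the convex hull of these points. Only the non-dominated part of the hull is needed. It is a vertex or a chain of strictly decreasing edges, and these are the pieces. So all four variants are transformed into (iK-g) in time $O(N\log N)$.

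We compare them with two problems on lists $L_1,\ldots,L_k$ of total length $N$, where $k\ge2$ is fixed. In both, one entry has to be chosen from each list, or it has to be reported that no valid choice exists.
\begin{itemize}
\item In $k$-SUM, the entries are integers $z$, and we require $\sum_{j=1}^kz_j=0$.
\item In halfplane $k$-SUM, or $k$-HSUM, the entries of $L_1,\ldots,L_{k-1}$ are integer triples $(z,u,v)$ with $u,v\ge0$. Those of $L_k$ are integer quadruples $(z,\alpha,\beta,\gamma)$ with $\alpha,\beta\ge1$. We require
\[ \sum_{j=1}^kz_j=0\qquad\text{and}\qquad\alpha\sum_{j<k}u_j+\beta\sum_{j<k}v_j\le\gamma . \]
\end{itemize}
Setting $u=v=\gamma=0$ shows that $k$-HSUM contains $k$-SUM. In both problems, a solution can be recovered from $O(k\log N)$ yes/no answers by halving the lists.

We use a word RAM with words of $\Theta(\log(NU))$ bits. Hidden constants may depend on $k$, and $\Ot$ also hides a power of $\log(NU)$ whose exponent does not depend on $k$. One problem \emph{reduces} to another if it can be solved deterministically in time $\Ot(N)$ plus $\Ot(1)$ calls to the other, on instances of size $O(N)$ with numbers polynomially bounded in $U$. Two problems are \emph{equivalent} if each reduces to the other. An $\Ot(N^a)$ algorithm with $a\ge1$ for one of them then gives such an algorithm for both.

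\section{Continuous Improvements}
\label{sec:cont}

The algorithm in this section solves (iK-g). Its accuracy parameter $\delta\le1/2$ is always the reciprocal of a positive integer.

\subsection{Heads and Tails}

We begin by showing that basic packings suffice. For (iK-cs), the fact that one fractional item is enough appears in \cite{GSSS}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[a)] The union of two basic packings on disjoint sets of items can be made basic by moving at most two elements along their pieces. This preserves total profit and cost, and does not increase the weight.
\item[b)] Some optimal packing is basic.
\end{enumerate}
\end{lemma}
\begin{proof}
Given two fractional elements, raise the cost of the one on the steeper piece and lower the cost of the other by the same amount, until one of them is an endpoint. The weight does not increase. If both costs were integers, so is the amount. This proves a).

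For b), apply this step to an optimal packing until at most one element is fractional, and round the cost of that element up. It stays on its piece and does not become heavier. The cost budget still holds, since $C$ and all other costs are integers.
\end{proof}

The weight of a basic packing is a fraction with denominator at most $U$, so it fits into $O(1)$ words. The next lemma is a greedy relative of the slack-generating lemma in \cite{BKW}.

\begin{lemma}\label{lem:slack}
Let $S$ be a packing with $c(S)>0$ in which no element costs more than $\delta c(S)$. Then some $T\subseteq S$ has $c(T)\le(1-\delta)c(S)$ and $p(T)\ge(1-2\delta)p(S)$.
\end{lemma}
\begin{proof}
Remove elements of positive cost in non-decreasing order of profit per cost, until the removed cost reaches $\delta c(S)$. It is then at most $2\delta c(S)$. By the choice of the order, the removed set has profit per cost at most $p(S)/c(S)$. Its profit is therefore at most $2\delta p(S)$.
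\end{proof}

We now extract from an optimal packing a small \emph{head} $H$ and a \emph{tail} $T$ whose cost need only be known approximately.

\begin{lemma}\label{lem:split}
There are basic packings $H$ and $T$ on disjoint sets of items, and a number $R\ge0$, such that $|H|\le k$ and
\begin{align}
w(H)+w(T)&\le B, & c(H)+(1+\delta)c(T)&\le C,\label{eq:fit}\\
p(H)&\ge\tfrac{k}{k+1}(\OPT-R), & p(T)&\ge(1-2\delta)R.\label{eq:profit}
\end{align}
\end{lemma}
\begin{proof}
Let $S$ be optimal and basic. Every subset of $S$ is basic. If $|S|\le k$, take $H=S$, $T=\emptyset$ and $R=0$.

Otherwise, let $S_0$ consist of the $k+1$ most expensive elements of $S$, and let $e$ be the least profitable element of $S_0$. Put $H=S_0\setminus\{e\}$, $S_1=S\setminus S_0$ and $R=p(S_1)$. The bound on $p(H)$ follows from the choice of $e$.

If $\delta c(S_1)\le c(e)$, take $T=S_1$. Then $c(H)+(1+\delta)c(T)\le c(S)\le C$. If not, every element of $S_1$ costs at most $c(e)<\delta c(S_1)$. Lemma~\ref{lem:slack} then gives $T\subseteq S_1$ with $p(T)\ge(1-2\delta)R$ and $(1+\delta)c(T)\le c(S_1)$. In both cases $H\cup T\subseteq S$, which gives the weight bound.
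\end{proof}

\subsection{Approximating the Tail}

Let $h=\lceil\log_2n\rceil+2$ and $\theta=1+\delta/(2h)$, so that $\theta^h\le\exp(\delta/2)\le1+\delta$. We cover the integers $0,\ldots,nU$ by $\{0\}$ and consecutive intervals of the form $[g,\lfloor\theta g\rfloor]$, starting with $g=1$. Two numbers in the same interval differ by a factor of at most $\theta$. Successive values of $g$ grow by a factor of more than $\theta$, so there are $G=O(\delta^{-1}\log^2(NU))$ intervals. A \emph{cell} is a product of two intervals, and a basic packing $T$ \emph{lies in} the cell that contains $(p(T),c(T))$.

The following lemma computes an approximate Pareto set that is exact in the weight, in the sense of \cite{HBRTV}. Merging along a balanced tree is a known technique, see \cite{Chan,BKW}.

\begin{lemma}\label{lem:tail}
Let $X$ be a set of items. In time $\Ot(N/\delta^4)$ we can compute, for every cell $\kappa$, at most one basic packing $T(X,\kappa)$ avoiding $X$, with the following property. If a basic packing $T$ avoids $X$ and lies in $\kappa$, then $T'=T(X,\kappa)$ is defined and
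\begin{equation}\label{eq:rep}
w(T')\le w(T),\qquad c(T')\le(1+\delta)c(T),\qquad p(T')\ge(1-\delta)p(T).
\end{equation}
\end{lemma}
\begin{proof}
Place the items at the leaves of a balanced binary tree. Leaves have height $1$, and the root has height at most $h-1$. At each node we form a list of basic packings and \emph{trim} it, keeping only one lightest packing per cell.

The list of a leaf contains the empty packing. If its item is not in $X$, we add one single-element packing for each piece and each interval meeting $[c^-,c^+]$, namely the point of the piece with the largest cost in that interval. The list of an inner node contains all unions of one packing from each child, made basic by Lemma~\ref{lem:basic}.

Consider a node of height $t$ and a basic packing $T$ that avoids $X$ and uses only items below this node. We claim that the trimmed list contains a packing with weight at most $w(T)$, cost at most $\theta^tc(T)$ and profit at least $\theta^{-t}p(T)$. At a leaf, the list contains a packing in the cell of $T$ that is no heavier than $T$, because weights decrease along a piece. At an inner node, apply the induction hypothesis to the two parts of $T$ and merge the results. Trimming loses at most one more factor $\theta$ in cost and in profit. This proves the claim.

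For $\kappa=[p_1,p_2]\times[c_1,c_2]$, let $T(X,\kappa)$ be a lightest packing in the root list with profit at least $p_2/(1+\delta)$ and cost at most $(1+\delta)c_1$, if there is one. If $T$ lies in $\kappa$, then $p(T)\ge p_2/\theta$ and $c(T)\le\theta c_1$. Hence the packing given by the claim qualifies, and \eqref{eq:rep} follows.

We store a packing by its three totals, its fractional element, pointers to its two parts, and the at most two elements that were moved. A union then takes constant time. We generate $O(NG+nG^4)$ packings and locate their cells by binary search. Selecting and writing out all $T(X,\kappa)$ takes time $O(G^4+nG^2)$.
\end{proof}

\subsection{Optimizing the Head}

The head has to be found exactly. We use the known method of replacing an inequality by a few equations between leading bits \cite{VW,NLZ}, in the following form.

\begin{lemma}\label{lem:bits}
Let $a_1,\ldots,a_k$ be integers with $|a_j|\le2^b$. Then $\sum_ja_j\le0$ if and only if there are $\ell\in\{0,\ldots,b\}$ and $d\in\{0,\ldots,k\}$ with $d+\sum_j\lceil a_j/2^\ell\rceil=0$.
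\end{lemma}
\begin{proof}
Write $f_\ell=\sum_j\lceil a_j/2^\ell\rceil$. If $f_\ell\le0$, then $\sum_ja_j\le2^\ell f_\ell\le0$. Conversely, let $f_0\le0$. Since $f_b\ge-k$, there is a smallest $\ell$ with $f_\ell\ge-k$. If $\ell=0$, we are done. Otherwise $f_\ell\le(f_{\ell-1}+k)/2<0$.
\end{proof}

Distinctness of items is enforced by color coding \cite{AYZ}. By \cite{NSS}, for a set of size $m\ge k$ one can construct, in deterministic time $2^{O(k)}m\log m$, a family of $2^{O(k)}\log m$ partitions into $k$ classes such that every $k$-subset meets all classes of some partition.

\begin{lemma}\label{lem:head}
Let $Y$ be a set of items, $C'\in[0,U]$ an integer, and $B'\in[0,U]$ a fraction with denominator at most $U$. Consider the problem of finding a most profitable basic packing with at most $k$ elements, cost at most $C'$ and weight at most $B'$ that avoids $Y$. This problem reduces to $k$-HSUM. For discrete instances, it reduces to $k$-SUM.
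\end{lemma}
\begin{proof}
Delete the items in $Y$ and add $k$ dummy items with zero profit, cost and weight. We may then ask for exactly $k$ elements. By binary search, it is enough to find such a packing with profit at least a given integer $P\in[0,kU]$, if one exists.

We try all partitions $V_1,\ldots,V_k$ of the items from the family above, with all numberings of their classes. For one of these, the desired packing has one item in each class, and its fractional element, if any, belongs to $V_k$. So we have to choose, for each $j<k$, an endpoint $(u_j,v_j)$ of a piece in $V_j$, and in addition a piece in $V_k$ from $(c^-,w^-)$ to $(c^+,w^+)$. Let $q_1,\ldots,q_k$ be the profits of these choices, and let $u=\sum_{j<k}u_j$ and $v=\sum_{j<k}v_j$.

The last piece can be afforded if and only if $c^-\le C'-u$. It is then best to spend the integer amount $\min\{c^+,C'-u\}$ on it. For a proper segment, with $\alpha=w^--w^+$ and $\beta=c^+-c^-$, the resulting weight is
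\[ \max\Big\{w^+,\ w^--\frac{\alpha}{\beta}(C'-u-c^-)\Big\}. \]
Hence the choice is successful if and only if
\begin{gather}
P-\sum_{j=1}^kq_j\le0,\qquad u+c^--C'\le0,\qquad v+w^+-\lfloor B'\rfloor\le0,\label{eq:three}\\
\alpha u+\beta v\le\gamma:=\lfloor\alpha(C'-c^-)+\beta(B'-w^-)\rfloor.\label{eq:half}
\end{gather}
If the last piece is a point, only \eqref{eq:three} is required. We then set $\alpha=\beta=1$ and $\gamma=2kU$, so that $\alpha u+\beta v\le\gamma$ always holds.

The conditions \eqref{eq:three} say that $\sum_ja_{j,t}\le0$ for $t=0,1,2$, where
\[ a_j=(-q_j,u_j,v_j)\ \text{ for }j<k,\qquad a_k=(P-q_k,\ c^--C',\ w^+-\lfloor B'\rfloor). \]
All entries have absolute value at most $2^b$ for $b=\lceil\log_2(kU)\rceil$. We enumerate the $(b+1)^3(k+1)^3$ choices of $(\ell_t,d_t)_{t=0,1,2}$ in Lemma~\ref{lem:bits}. Each gives three equations whose left-hand sides have absolute value less than $D=k(2^b+1)+1$. Put
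\[ z_j=\sum_{t=0}^2D^t\lceil a_{j,t}/2^{\ell_t}\rceil\ \text{ for }j<k,\qquad z_k=\sum_{t=0}^2D^t\big(d_t+\lceil a_{k,t}/2^{\ell_t}\rceil\big). \]
Reducing modulo $D$ repeatedly shows that the three equations hold if and only if $\sum_jz_j=0$.

Let $L_j$ contain $(z_j,u_j,v_j)$ for every endpoint in $V_j$, and let $L_k$ contain $(z_k,\alpha,\beta,\gamma)$ for every piece in $V_k$. In total we obtain $\Ot(1)$ instances of $k$-HSUM of size $O(N)$, whose solutions are exactly the successful choices. For discrete instances the halfplane condition is void, and they are instances of $k$-SUM.
\end{proof}

The halfplane does not slow down the meet-in-the-middle method of \cite{HS}.

\begin{lemma}\label{lem:mitm}
$k$-HSUM can be solved in deterministic time $O(N^{\lceil k/2\rceil}\log N)$.
\end{lemma}
\begin{proof}
Enumerate all choices from the first $\lfloor k/2\rfloor$ lists and group them by their $z$-sum. For each group, compute the convex hull of its $(u,v)$-sums. Then enumerate all choices from the other $\lceil k/2\rceil$ lists, which include $L_k$. Such a choice fixes $\alpha$, $\beta$, $\gamma$ and the only group that can complete it. We find this group by binary search. A second binary search, on its hull, finds the member minimizing $\alpha u+\beta v$. If any member completes the choice, this one does.
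\end{proof}

\subsection{A $k/(k+1)$-Approximation Algorithm}

The representative of the tail may use items that the head needs. Overlaps of small profit can simply be deleted, and we branch on the others. Set
\[ \delta=\frac1{4(k+1)},\qquad r=\frac k\delta=4k(k+1). \]
The procedure is given as Algorithm~\ref{algo}.

\begin{algorithm}[ht]
\caption{$k/(k+1)$-approximation for (iK-g)}\label{algo}
\begin{algorithmic}[1]
\Require An instance of (iK-g) and an integer $k\ge2$.
\State Call \textsc{Search}$(\emptyset,\kappa)$ for every cell $\kappa$.
\State \Return the most profitable packing recorded.
\Statex
\Procedure{Search}{$X,\kappa$}
\State Compute $T'=T(X,\kappa)$. If it is undefined, end this call.
\State Let $Y$ be the items of the $\min\{r,|T'|\}$ most profitable elements of $T'$.
\If{$T'$ is feasible}
\State Compute $H'$ by Lemma~\ref{lem:head} for $Y$, $C'=C-c(T')$, $B'=B-w(T')$.
\State Record $H'$ together with the elements of $T'$ whose items $H'$ avoids.
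\EndIf
\If{$|X|<k$}
\State Call \textsc{Search}$(X\cup\{i\},\kappa)$ for every $i\in Y$.
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:correct}
Algorithm~\ref{algo} returns a feasible packing of profit at least $\frac k{k+1}\OPT$.
\end{lemma}
\begin{proof}
Every recorded set uses each item at most once. It is feasible, since $H'$ fits into the budgets left by $T'$.

Take $H$, $T$ and $R$ from Lemma~\ref{lem:split}. Let $I$ be the set of items of $H$, and let $\kappa$ be the cell of $T$. Among the calls \textsc{Search}$(X,\kappa)$ with $X\subseteq I$, consider one with $|X|$ as large as possible. As $T$ avoids $X$, the packing $T'$ is defined and satisfies \eqref{eq:rep}.

Suppose that there is an item $i\in Y\cap I$. Then $i\notin X$, because $T'$ avoids $X$. Hence $|X|<|I|\le k$, and a call is made for $X\cup\{i\}\subseteq I$. This contradicts the choice of $X$, so $H$ avoids $Y$.

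By \eqref{eq:fit} and \eqref{eq:rep}, the packing $T'$ is feasible and $H$ fits into the budgets it leaves. Thus $p(H')\ge p(H)$. At most $k$ elements of $T'$ are deleted, and none of them is among its $r$ most profitable ones. Their total profit is therefore at most $kp(T')/r=\delta p(T')$. By \eqref{eq:profit} and \eqref{eq:rep}, the recorded profit is at least
\begin{align*}
p(H)+(1-\delta)p(T')&\ge\frac k{k+1}(\OPT-R)+(1-\delta)^2(1-2\delta)R\\
&\ge\frac k{k+1}(\OPT-R)+(1-4\delta)R=\frac k{k+1}\OPT.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:main}
Fix $k\ge2$. Computing a $k/(k+1)$-approximation for (iK-g) reduces to $k$-HSUM, and for discrete instances it reduces to $k$-SUM. In particular, it takes deterministic time $\Ot(N^{\lceil k/2\rceil})$.

Consequently, for every fixed $\eps\in(0,1)$, each of (iK-cs), (iK-cm), (iK-ds), (iK-dm) and (2-KP) has a deterministic $(1-\eps)$-approximation algorithm with running time
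\[ \Ot\big(N^{\lceil1/(2\eps)-1/2\rceil}\big). \]
\end{theorem}
\begin{proof}
Algorithm~\ref{algo} makes at most $G^2(r+1)^k=\Ot(1)$ calls to \textsc{Search}. Each call takes time $\Ot(N)$ by Lemma~\ref{lem:tail}, plus at most one application of Lemma~\ref{lem:head}. Lemmas~\ref{lem:mitm} and~\ref{lem:correct} now give the first part. For the second, let $k=\max\{2,\lceil1/\eps\rceil-1\}$. Then $k/(k+1)\ge1-\eps$ and $\lceil k/2\rceil=a(\eps)$.
\end{proof}

\subsection{A Converse Reduction}

We now show that solving $k$-HSUM is unavoidable, even with a single level and unit profits. The first step is the usual encoding of list membership in the numbers.

\begin{lemma}\label{lem:tags}
In $k$-SUM and $k$-HSUM we may assume that any $k$ entries with $z$-sum zero come from $k$ different lists.
\end{lemma}
\begin{proof}
In $L_j$, replace $z$ by $(k+1)^kz+t_j$, where $t_j=(k+1)^{j-1}$ for $j<k$ and $t_k=-\sum_{j<k}t_j$. The solutions do not change. Take $k$ entries with new $z$-sum zero, $m_j$ of them from $L_j$. Then $\sum_{j<k}(m_j-m_k)(k+1)^{j-1}$ is a multiple of $(k+1)^k$ and has absolute value below $(k+1)^k$, so it is zero. As $|m_j-m_k|\le k$, all $m_j$ are equal, and hence equal to $1$.
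\end{proof}

Let $M\ge1$ bound the absolute values in such an instance of $k$-HSUM. Put
\begin{gather*}
E=kM^3,\qquad F=4ME,\qquad W=(kM+1)E,\qquad K=(k+3)M,\\
B=2W-1,\qquad C=\big((k-1)K+2M\big)F.
\end{gather*}
Each entry becomes an item of (iK-cs) with profit $1$, improved weight $\what$, improvement cost $c$ and unimproved weight $w$.
\begin{itemize}
\item A triple $(z,u,v)$ gives a \emph{rigid} item with
\[ \what=M^2v+E(M+z),\qquad c=M^2u+F(K-z),\qquad w=\what+2Wc. \]
\item A quadruple $(z,\alpha,\beta,\gamma)$ gives a \emph{flexible} item with
\begin{gather*}
\what=W+E(M+z),\qquad w=\what+\frac\alpha\beta c,\\
c=F(2M-z)+\frac{\beta(E-1)-M^2\gamma}{\alpha}-\xi,
\end{gather*}
where $\xi\in[0,\beta)$ is chosen such that $c$ is an integer multiple of $\beta$.
\end{itemize}
For a flexible item, $c\ge FM-M^3-M>0$. So all data are non-negative integers, and they are polynomially bounded in $M$.

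\begin{lemma}\label{lem:converse}
A set of $k$ of these items can be packed, with suitable continuous improvements, if and only if its entries solve the $k$-HSUM instance.
\end{lemma}
\begin{proof}
Two flexible items weigh at least $2W>B$. A rigid item on which at most $c-1$ is spent also weighs at least $2W$. Thus $k$ rigid items would cost more than $kF(K-M)-k=C+FM-k\ge C$. We may therefore restrict attention to sets with $k-1$ rigid items and one flexible item.

Let $(z,\alpha,\beta,\gamma)$ and $\xi$ belong to the flexible item. Let $z^*$ be the $z$-sum of all $k$ entries, and let $u^*$ and $v^*$ be the sums over the rigid ones. If all $k$ items are fully improved, the budgets are exceeded by
\begin{align*}
\Delta_w&:=\sum\what-B=M^2v^*+Ez^*-(E-1),\\
\Delta_c&:=\sum c-C=M^2u^*-Fz^*+\frac{\beta(E-1)-M^2\gamma}\alpha-\xi.
\end{align*}
Hence
\[ \Phi:=\alpha\Delta_c+\beta\Delta_w=M^2(\alpha u^*+\beta v^*-\gamma)-(\alpha F-\beta E)z^*-\alpha\xi, \]
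where $0\le\alpha\xi<M^2$ and $\alpha F-\beta E\ge3ME$.

Suppose that the set can be packed. Then $\Delta_w\le0$, which forces $z^*\le0$. Each of the $k$ items loses at least $\alpha/\beta$ units of weight per unit of cost. So $\alpha$ times the cost plus $\beta$ times the weight is smallest at full improvement, and feasibility implies $\Phi\le0$. If $z^*\le-1$, then $\Phi>-M^3+3ME-M^2>0$. Therefore $z^*=0$, and the entries come from different lists by Lemma~\ref{lem:tags}. Now $\Phi\le0$ gives $\alpha u^*+\beta v^*-\gamma<1$. The left-hand side is an integer, so the entries form a solution.

Conversely, let the entries form a solution. Then $\Phi\le0$, and $\Delta_w\le(k-1)M^3-E+1\le0$. Improve the rigid items fully, and spend $c-\max\{\Delta_c,0\}$ on the flexible item. This amount lies in $[0,c]$, since
\[ c-\Delta_c=F(2M-z)-M^2u^*\ge FM-E>0. \]
The total cost is at most $C$, and the total weight is
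\[ B+\Delta_w+\frac\alpha\beta\max\{\Delta_c,0\}=B+\max\{\Delta_w,\Phi/\beta\}\le B.\qedhere \]
\end{proof}

\begin{theorem}\label{thm:cont}
Fix $k\ge2$ and $\rho$ with $\frac{k-1}k<\rho\le\frac k{k+1}$. For each of (iK-cs), (iK-cm) and (iK-g), computing a $\rho$-approximation is equivalent to $k$-HSUM.
\end{theorem}
\begin{proof}
One direction is Theorem~\ref{thm:main}. For the other, compute a $\rho$-approximation for the instance constructed above. If the $k$-HSUM instance is solvable, then $\OPT\ge k$. Since $\rho k>k-1$, at least $k$ items are returned, and by Lemma~\ref{lem:converse} any $k$ of them give a solution. If it is not solvable, fewer than $k$ items are returned.
\end{proof}

In particular, a smaller exponent than $\lceil k/2\rceil$ for one of these problems would also beat meet-in-the-middle for $k$-SUM.

\section{Discrete Improvements}
\label{sec:disc}

Without fractional elements the halfplane disappears, and we are left with $k$-SUM itself.

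\begin{theorem}\label{thm:disc}
Fix $k\ge2$ and $\rho$ with $\frac{k-1}k<\rho\le\frac k{k+1}$. For each of (2-KP), (iK-ds), (iK-dm) and the discrete case of (iK-g), computing a $\rho$-approximation is equivalent to $k$-SUM.
\end{theorem}
\begin{proof}
Each problem in the list is a special case of the next, and the last one reduces to $k$-SUM by Theorem~\ref{thm:main}. It remains to reduce $k$-SUM to (2-KP). We repeat the construction of \cite{KS}, see also \cite{BKW}.

Apply Lemma~\ref{lem:tags}, and let $M$ bound the absolute values. For each entry $z$, create an item with profit $1$, weight $2M+z$ and cost $2M-z$. Let $B=C=2kM$. A set of $k$ items is feasible if and only if its $z$-sum is zero. We conclude as in the proof of Theorem~\ref{thm:cont}.
\end{proof}

Since no polynomial factor is lost, the recent algorithms for $k$-SUM carry over. On polynomially bounded integers, 3-SUM has a randomized $O(N^{1.921})$ algorithm \cite[Theorem~1.1]{SE}. For every odd $k\ge3$, there is a randomized algorithm for $k$-SUM on such integers with exponent strictly below $\lceil k/2\rceil$ \cite{CIMY}.

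\begin{corollary}\label{cor:odd}
Let $U\le N^{O(1)}$. For each problem in Theorem~\ref{thm:disc}, a randomized algorithm finds with high probability
\begin{itemize}
\item a $3/4$-approximation in time $\Ot(N^{1.921})$, and
\item for each odd $k\ge3$, a $k/(k+1)$-approximation in time $O(N^{\lceil k/2\rceil-\eta_k})$ for some $\eta_k>0$.
\end{itemize}
\end{corollary}
\begin{proof}
Answer the $\Ot(1)$ calls of Theorem~\ref{thm:main} with these algorithms. Repeating each call $O(\log N)$ times makes all answers correct with high probability.
\end{proof}

\section{A Faster Scheme for Unit Improvement Costs}
\label{sec:unit}

The converse reductions use large costs. For (iK-ds) with unit costs, the dynamic program of \cite{GSSS} is an FPTAS with running time $O(n^4/\eps)$, and the ratio obtained there in linear time is $1/3$. When costs are small, no head is needed, and Lemma~\ref{lem:tail} gives an FPTAS that is near-linear in $N$.

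\begin{theorem}
If all costs are at most an integer $c_{\max}\ge1$, then a $(1-\eps)$-approximation for (iK-g) can be computed in deterministic time $\Ot(N(c_{\max}/\eps)^4)$.
\end{theorem}
\begin{proof}
Let $\eta=1/\lceil3/\eps\rceil$ and $\delta=\eta/c_{\max}$. We return the most profitable feasible packing among all $T(\emptyset,\kappa)$. Let $S$ be optimal and basic.

If $\delta c(S)<1$, the packing computed for the cell of $S$ has an integer cost below $c(S)+1$. By \eqref{eq:rep}, it is feasible and has profit at least $(1-\delta)\OPT$.

Otherwise $c_{\max}\le\eta c(S)$, and Lemma~\ref{lem:slack} with parameter $\eta$ gives a packing $T\subseteq S$. The packing computed for the cell of $T$ has weight at most $B$ and cost at most $(1+\delta)(1-\eta)C\le C$. Its profit is at least $(1-\delta)(1-2\eta)\OPT\ge(1-\eps)\OPT$.
\end{proof}

\section{Extensions and Conclusion}
\label{sec:conclusion}

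We have shown that, up to polylogarithmic factors, the time needed to approximate an improvable knapsack problem is a step function of the ratio. On the interval $(\frac{k-1}k,\frac k{k+1}]$ it is the time needed for $k$-SUM in the discrete cases and for $k$-HSUM in the continuous cases. The number of improvement levels plays no further role.

Since the algorithm solves (iK-g), it also covers the following models.
\begin{itemize}
\item Pieces of the same item may have different profits. This includes discrete improvements of profit and weight paid from one common budget, a setting proposed for further study in \cite{GSSS}. It also includes the multiple-choice version of (2-KP).
\item The pieces of an item need not form a convex or connected curve. So an improvement may have a fixed charge or increasing returns.
\end{itemize}

Two questions remain open. We do not know whether $k$-HSUM reduces to $k$-SUM, which would extend Corollary~\ref{cor:odd} to continuous improvements. We also do not know whether the dependence on $\log U$ can be removed from Theorem~\ref{thm:main}.

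\end{document}
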